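# An elementary proof of sup-norm convergence for structural deep learning by adversarial training

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Shi (2024) estimate heterogeneous parameter functions and a control function by adversarial training of a structured ReLU network. Their main convergence theorem bounds the sup-norm risk of all these functions. We prove it in about a page, using the triangle inequality, a finite grid on the covariate space, and the variance of a sample mean. No empirical process theory is needed. As in the original, a published approximation theorem supplies the bias term. The resulting bound is stronger: it holds at every sample size, and the network complexity term is replaced by $1/n$. The argument extends to general losses and estimated control variables.

## 1 Introduction

Individuals respond differently to the same treatment, and the treatment they receive is often endogenous. Farrell, Liang and Misra (2020) handle the first problem by letting a neural network map individual characteristics to structural parameters. Ding and Shi (2024), henceforth DS, handle the second by adding a control function. Since this function is evaluated at a generated regressor, they need uniform error bounds. Their main convergence result, Theorem 2 with its Corollary 2, provides these bounds.

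Their proof adapts that of Imaizumi (2023). It passes from the sup-norm to a population adversarial norm, and then to its empirical version. This takes a ghost sample, covering numbers, Bernstein and maximal inequalities, and a bound on the VC dimension of the network class. To separate the components, their inequality (52) also discards cross products of estimation errors, appealing to an orthogonality that the assumptions do not supply. We know of no other proof.

Our proof looks at the fitted network at a single point, where its error is largest. The adversary can move every nearby observation to that point, while the treatments stay fixed. These observations then form a linear regression whose coefficient vector is the error at that point. Its Gram matrix does not depend on the network, so only finitely many sample means have to be controlled. The cross products are accounted for by the off-diagonal entries.

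The closest earlier work is the revised version of Imaizumi (2023). For a single regression function, it already observes that the comparison with the preprocessed output holds for all fitted functions at once, so that network size matters only through approximation. Priority for that observation is his. We have not seen its proof and claim nothing new in the scalar case. The scalar result does not give the theorem of DS, where the treatment is not perturbed, only marginal densities are bounded below, and several functions must be recovered from one fitted index.

Local Gram matrices are standard for varying coefficient models (Fan and Zhang, 1999), and our lower bound for them is an elementary small-ball argument in the spirit of Mendelson (2015). Peng (2026) and Ding, Li, Liu and Xue (2026) obtain sup-norm rates for other network estimators, which use no preprocessing.

Section 2 sets up the model and Section 3 states the results. Section 4 explains what is not claimed about inference, and Section 5 concludes. Appendix A contains the whole proof of the main theorem.

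## 2 Model Setting and Example

Let $(Y_i,X_i,V_i,T_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,V,T)$. Here $X\in[0,1]^{d_x}$ collects individual characteristics, $V\in[0,1]^{d_v}$ is the control variable, and $T\in[0,1]^{d_t}$ is the treatment. Write
$$S=(X,V),\qquad d=d_x+d_v,\qquad \bar T=(1,T')',\qquad D=1+d_t .$$
The Euclidean norm is $|\cdot|$, so $|\bar T|^2\le D$.

A *structured function* is a continuous map $b:[0,1]^d\to\mathbb R^D$ of the form $b(s)=(m(v),\theta(x)')'$, where $s=(x,v)$. Its index and its norm are
$$f_b(s,t)=m(v)+t'\theta(x),\qquad \|b\|_\infty=\max\{\|m\|_\infty,\|\theta_1\|_\infty,\dots,\|\theta_{d_t}\|_\infty\}.$$
The target is $b^*=(m^*,\theta^{*\prime})'$, and $f^*=f_{b^*}$.

**Example** (*Control function*). Let $Y=T'\theta^*(X)+U$ and $T=g^*(Z)+V$, with instruments $Z$ and $\mathbb E[U\mid T,X,V]=m^*(V)$. Then $\mathbb E[Y\mid S,T]=f^*(S,T)$.

## 3 Structural Deep Learning by Adversarial Training

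### 3.1 Sup-norm Convergence under Squared Loss

The following conditions are contained in Assumptions 4, 5 and 6 of DS, respectively.

**Assumption 1.** *Each of $X$, $V$ and $T$ has a Lebesgue density on its cube. The densities of $X$ and $V$ are bounded below by some $c_0>0$.*

Nothing is assumed about the joint law of the three variables.

**Assumption 2.** *For some $\beta>0$ and $B\ge1$, the functions $m^*$ and $\theta_k^*$ lie in the ball of radius $B$ of the Hölder space $\mathcal W^{\beta,\infty}$ on their cubes. In particular, they are continuous and bounded by $B$.*

**Assumption 3** (Preprocessing)**.** *$\widehat Y$ is a continuous random function on $[0,1]^{d+d_t}$. Its error $\Xi=\widehat Y-f^*$ satisfies $\mathbb E\|\Xi\|_\infty^2\le\zeta_n^2$, where $\zeta_n\to0$.*

The function $\widehat Y$ may depend on the sample in any way.

Let $\mathcal F$ be the class of structured functions with $\|b\|_\infty\le B$ that are computed by two ReLU networks. The network for $\theta$ has $L_h$ hidden layers and width at most $H_h$. The network for $m$ has $L_c$ hidden layers and width at most $H_c$. The approximation error is
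$$\Phi=\inf_{b\in\mathcal F}\|f_b-f^*\|_\infty .$$

Fix $h\in(0,1)$ and $p\in[1,\infty]$, and let $\Delta(s)=\{\tilde s\in[0,1]^d:\|\tilde s-s\|_p\le h\}$. The estimator (11) of DS is
$$\widehat b\in\operatorname*{argmin}_{b\in\mathcal F}\|\widehat Y-f_b\|_{n,\Delta}^2,\qquad \|u\|_{n,\Delta}^2=\frac1n\sum_{i=1}^n\sup_{s\in\Delta(S_i)}u(s,T_i)^2. \tag{1}$$
As in DS, a measurable minimizer is taken as given.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are $H_0,L_0\ge2$, depending only on $\beta$ and the dimensions, such that for all widths at least $H_0$, all depths at least $L_0$, and every $n\ge1$,*
$$\mathbb E\|\widehat b-b^*\|_\infty^2\le C\left(\frac1n+\mathbb E\|\Xi\|_\infty^2+(L_cH_c)^{-4\beta/d_v}+(L_hH_h)^{-4\beta/d_x}\right). \tag{2}$$
*The constant $C$ depends only on $\beta,B,h,c_0$, the dimensions, and the marginal law $P_T$ of $T$.*

Take $L_h=L_c=L$, $H_h=H_c=H$, $n\ge2$, and any fixed weights $C_k\ge0$. Since $H^2L^2\log(HL)\log n\ge1$, inequality (2) gives, with $C'=(1+\sum_kC_k)C$,
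$$
\begin{aligned}
&\mathbb E\Big[\|\widehat m-m^*\|_\infty^2+\sum_kC_k\|\widehat\theta_k-\theta_k^*\|_\infty^2\Big]\\
&\quad\le C'\left(\frac{H^2L^2\log(HL)\log n}{n}+\mathbb E\|\Xi\|_\infty^2+(LH)^{-4\beta/d_v}+(LH)^{-4\beta/d_x}\right).
\end{aligned}\tag{3}
$$
This is Theorem 2 of DS.

Our statement spells out two conventions that are implicit there. Their approximation lemma requires a minimal width and depth, and their proof absorbs quantities depending on $T$ into the constant. Appendix C shows that (3) is false without either convention.

**Corollary 1.** *In the setting of Theorem 1, let both networks have depth $L$ and width $H$, with $HL\gtrsim n^{d/(4\beta+2d)}$. If $\zeta_n^2=O(n^{-2\beta/(2\beta+d)}\log^{\beta^*}n)$ for some $\beta^*>0$, then*
$$\mathbb E\|\widehat b-b^*\|_\infty^2=O\big(n^{-2\beta/(2\beta+d)}\log^{\beta^*}n\big).$$

Corollary 2 of DS has the exponent $2\vee\beta^*$ on the logarithm and also restricts $HL$ from above.

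### 3.2 Sup-norm Convergence under General Losses with Generated Regressors

Now let $\widehat V_i\in[0,1]^{d_v}$ be arbitrary estimates of $V_i$. Let $\pi_n$ be the fraction of observations with $\|\widehat V_i-V_i\|_p>h/2$. Consider a loss such that, for some $c_\ell,C_\ell>0$ and $1\le a\le q$,
$$c_\ell|y-u|^q\le\ell(y,u)\le C_\ell|y-u|^a \tag{4}$$
for all values $y$ of $\widehat Y$ and $u$ of $f_b$, $b\in\mathcal F$. Assumption 7 of DS gives (4) with $a=1$, and the squared loss has $a=q=2$. Let $\widetilde b$ minimize over $\mathcal F$ the risk
$$\widetilde R_n(b)=\frac1n\sum_{i=1}^n\sup_{s\in\Delta(X_i,\widehat V_i)}\ell\big(\widehat Y(s,T_i),f_b(s,T_i)\big).$$

**Theorem 2.** *Under Assumptions 1–3 and (4),*
$$\mathbb E\|\widetilde b-b^*\|_\infty^2\le C\Big(\frac1n+\zeta_n^2+\zeta_n^{2a/q}+\Phi^{2a/q}+\mathbb E\pi_n^2\Big),$$
*where $C$ depends neither on $n$ nor on the architecture.*

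This yields the rate in Theorem 3 of DS. Put $\bar d=d+d_t$ and $\gamma=\beta/(q(\beta+\bar d))$. Their proof takes $a=1$, $HL\asymp n^{\bar d/(4\beta+4\bar d)}$ and $\zeta_n^2=O(n^{-2\beta/(2\beta+\bar d)}\log^{\beta^*}n)$. By (7) below, our first four terms are then $O(n^{-\gamma})$, which is their leading term without its logarithm. Their proof treats $\widehat V_i$ as $V_i$, so that $\pi_n=0$. Theorem 2 shows that $\mathbb E\pi_n^2=O(n^{-\gamma})$ is enough.

## 4 A Remark on the Influence Function

Theorems 4 and 5 of DS concern inference on $\mu^*=\mathbb E\,\mathbf H(X,b^*(S))$. They use the score $\psi=\mathbf H-\mathbf H_b\Lambda^{-1}\ell_b$, where $\Lambda=\mathbb E[\ell_{bb}\mid S]$. When $V$ is observed, this is the orthogonal score of Farrell, Liang and Misra (2020). DS assert that it also accounts for the estimation of $V$. We do not reprove these theorems, because that assertion fails in general.

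To see this, let $X,Z,V,e$ be independent and uniform on $[-1,1]$, and set $T=Z+V$ and $Y=XT+V+e$. Take the loss $(y-m-\theta t)^2/2$ and $\mathbf H=\theta(x)$, so that $\mu^*=0$. At the true $b^*$ and $\Lambda$, the score evaluated at a control value $v$ is
$$\psi=X+3(T-v)(Y-v-XT).$$
Replacing $g^*(z)=z$ by $(1+\tau)z$ gives $v=V-\tau Z$, and then $\mathbb E\psi=\tau(1+\tau)$. The derivative at $\tau=0$ is one, so the score is not orthogonal to the first step. A separate correction is needed, as in Hahn and Ridder (2013) and Escanciano and Pérez-Izquierdo (2023). Section 3 is unaffected.

## 5 Conclusion

With a fixed perturbation radius, the empirical adversarial norm controls the sup-norm of every component of every bounded structured function, up to a remainder of order $n^{-1/2}$. This is a property of the design alone. The estimator therefore inherits the accuracy of the preprocessed output, and the network enters only through its approximation error. Deriving that accuracy when the preprocessing itself uses estimated controls is a separate problem, which Assumption 3 sets aside here as in DS.

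## References

Ding Y, Li R, Liu J, Xue L (2026) Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. *arXiv:2606.05599*.

Ding Y, Shi R (2024) Deep learning for individual heterogeneity with generated regressors by adversarial training. Working paper, November 6.

Escanciano JC, Pérez-Izquierdo T (2023) Automatic locally robust estimation with generated regressors. *arXiv:2301.10643*.

Fan J, Zhang W (1999) Statistical estimation in varying coefficient models. *The Annals of Statistics* 27(5):1491–1518.

Farrell MH, Liang T, Misra S (2020) Deep learning for individual heterogeneity. *arXiv:2010.14694*.

Hahn J, Ridder G (2013) Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81(1):315–340.

Imaizumi M (2023) Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. *arXiv:2307.04042*, original and revised versions.

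Lu J, Shen Z, Yang H, Zhang S (2021) Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53(5):5465–5506.

Mendelson S (2015) Learning without concentration. *Journal of the ACM* 62(3):21.

Peng J (2026) Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. *arXiv:2612.09358*.

Yang Y (2025) On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. *Applied and Computational Harmonic Analysis*; *arXiv:2409.00901*.

# APPENDIX: PROOFS OF RESULTS

## Appendix A: Squared Loss

### A.1 Proof of Theorem 1

The map $u\mapsto\|u\|_{n,\Delta}$ is a seminorm, and $\|u\|_{n,\Delta}\le\|u\|_\infty$. By the triangle inequality and (1), every $b\in\mathcal F$ satisfies
$$\|f_{\widehat b}-f^*\|_{n,\Delta}\le\|\widehat Y-f_b\|_{n,\Delta}+\|\Xi\|_\infty\le\|f_b-f^*\|_\infty+2\|\Xi\|_\infty. \tag{5}$$
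Take the infimum over $b$, and apply Lemma 1 below to $\delta=\widehat b-b^*$:
$$\|\widehat b-b^*\|_\infty\le\frac{\Phi+2\|\Xi\|_\infty}{\sqrt\lambda}+\frac{2B\sqrt D}{\lambda}\,\varepsilon_n .$$
Squaring and taking expectations gives
$$\mathbb E\|\widehat b-b^*\|_\infty^2\le\frac{3\Phi^2+12\,\mathbb E\|\Xi\|_\infty^2}{\lambda}+\frac{12B^2D^3}{\lambda^2n}. \tag{6}$$

It remains to bound $\Phi$. By Lemma 2, approximate each $\theta_k^*$ with width $\lfloor H_h/d_t\rfloor$ and depth $L_h-1$, and place these networks side by side. Approximate $m^*$ with width $H_c$ and depth $L_c-1$. Use the last hidden layers to clip each output to $[-B,B]$, through $u\mapsto(u+B)_+-(u-B)_+-B$. Clipping does not increase the errors, and the result lies in $\mathcal F$. Hence
$$\Phi\le C\big((L_cH_c)^{-2\beta/d_v}+(L_hH_h)^{-2\beta/d_x}\big). \tag{7}$$
Substituting (7) into (6) proves (2). ∎

### A.2 Proof of Corollary 1

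Since $d_x,d_v\le d$, the last two terms of (2) are at most $(LH)^{-4\beta/d}=O(n^{-2\beta/(2\beta+d)})$. The term $1/n$ is smaller, and $\mathbb E\|\Xi\|_\infty^2\le\zeta_n^2$. ∎

### A.3 Supportive Results

**Lemma 1.** *Suppose Assumption 1 holds. There are a constant $\lambda>0$, depending only on $c_0,h,d,P_T$, and a random variable $\varepsilon_n\ge0$ with $\mathbb E\varepsilon_n^2\le D^2/n$, with the following property. For every sample and every structured function $\delta$ with $\|\delta\|_\infty\le2B$,*
$$\|\delta\|_\infty\le\frac{\|f_\delta\|_{n,\Delta}}{\sqrt\lambda}+\frac{2B\sqrt D}{\lambda}\,\varepsilon_n .$$

*Proof.* **Step 1: A grid.** Partition $[0,1]^d$ into $K^d$ cubes of side $1/K$, where $K=\lceil2d/h\rceil$. Each cube has $\ell_p$-diameter at most $h/2$. For a cube $Q$, put
$$\widehat G_Q=\frac1n\sum_{i:\,S_i\in Q}\bar T_i\bar T_i',\qquad G_Q=\mathbb E\widehat G_Q,\qquad\varepsilon_n^2=\sum_Q\|\widehat G_Q-G_Q\|_F^2,$$
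where $\|\cdot\|_F$ is the Frobenius norm. The entries of $\widehat G_Q$ are sample means, so
$$\mathbb E\varepsilon_n^2\le\frac1n\sum_Q\mathbb E\big[|\bar T|^4\mathbf 1\{S\in Q\}\big]\le\frac{D^2}n .$$

Call $Q$ *heavy* if $\mathbb P(S\in Q)\ge\kappa:=c_0K^{-d}$. For any $x$, the $K^{d_v}$ cubes lying over $x$ have total probability at least $c_0K^{-d_x}$, so one of them is heavy. Likewise, a heavy cube lies over every $v$.

**Step 2: Heavy cubes have nonsingular Gram matrices.** Since $T$ has a density, $\mathbb P(u'\bar T=0)=0$ for every unit vector $u$. The continuous functions $u\mapsto\mathbb E\,e^{-j(u'\bar T)^2}$ therefore decrease to zero on the unit sphere as $j\to\infty$. By Dini's theorem, one of them is at most $\kappa/2$ on the whole sphere, and its index $j$ depends only on $P_T$ and $\kappa$. Using $z\ge1-e^{-z}$, we get for every heavy $Q$ and unit $u$
$$j\,u'G_Qu\ge\mathbb P(S\in Q)-\mathbb E\,e^{-j(u'\bar T)^2}\ge\kappa/2 .$$
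Thus $G_Q\succeq\lambda I$, with $\lambda=\kappa/(2j)$.

**Step 3: The worst point.** Some component of $\delta$ attains the absolute value $\|\delta\|_\infty$. That component depends on $x$ alone or on $v$ alone. By Step 1, it therefore attains this value at a point $s$ of a heavy cube $Q$. The vector $w=\delta(s)$ satisfies
$$\|\delta\|_\infty\le|w|\le2B\sqrt D .$$
Whenever $S_i\in Q$, we have $s\in\Delta(S_i)$. Hence
$$\|f_\delta\|_{n,\Delta}^2\ \ge\ \frac1n\sum_{i:\,S_i\in Q}(\bar T_i'w)^2\ =\ w'\widehat G_Qw\ \ge\ (\lambda-\varepsilon_n)|w|^2. \tag{8}$$
It follows that $\lambda|w|^2\le\|f_\delta\|_{n,\Delta}^2+2B\sqrt D\,\varepsilon_n|w|$. For nonnegative numbers, $z^2\le r^2+\alpha z$ implies $z\le r+\alpha$. Applying this with $z=|w|$ proves the lemma. ∎

The only quoted result is the following approximation bound.

**Lemma 2** (Yang, 2025, Theorem 2.1 with both integrability indices infinite)**.** *For $\beta>0$ and $k\in\mathbb N$, there are constants $W_*,L_*,C$, depending only on $\beta$ and $k$, such that for all $W\ge W_*$, $L\ge L_*$ and $f\in\mathcal W^{\beta,\infty}([0,1]^k)$,*
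$$\inf_g\|f-g\|_\infty\le C\|f\|_{\mathcal W^{\beta,\infty}}(WL)^{-2\beta/k}.$$
*The infimum is over ReLU networks of width $W$ with $L$ hidden layers.*

DS quote Lu et al. (2021) at the same step. We use Yang's version because it has no logarithmic loss, as (3) requires. It plays no part in the statistical bound (6).

## Appendix B: General Losses

### B.1 Proof of Theorem 2

Apply Step 3 of Lemma 1 to $\delta=\widetilde b-b^*$ to obtain $s$, $Q$ and $w$. Let $J$ be the set of $i$ with $S_i\in Q$ and $\|\widehat V_i-V_i\|_p\le h/2$. Since $Q$ has diameter at most $h/2$, we have $s\in\Delta(X_i,\widehat V_i)$ for all $i\in J$.

Minimality and (4) give $\widetilde R_n(\widetilde b)\le C_\ell(\Phi+\|\Xi\|_\infty)^a$. By the triangle inequality, Hölder's inequality and (4),
$$\frac1n\sum_{i\in J}|\bar T_i'w|\le\|\Xi\|_\infty+\Big(\frac{\widetilde R_n(\widetilde b)}{c_\ell}\Big)^{1/q}\le\|\Xi\|_\infty+\Big(\frac{C_\ell}{c_\ell}\Big)^{1/q}(\Phi+\|\Xi\|_\infty)^{a/q}=:\rho .$$
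Restricting the sum in (8) to $J$ removes at most $n\pi_n$ terms, each at most $D|w|^2$. Therefore
$$(\lambda-\varepsilon_n-D\pi_n)|w|^2\le\frac1n\sum_{i\in J}(\bar T_i'w)^2\le\sqrt D\,|w|\,\rho .$$
Since $\|\delta\|_\infty\le|w|\le2B\sqrt D$, we obtain
$$\|\widetilde b-b^*\|_\infty\le\frac{\sqrt D}{\lambda}\big(\rho+2B\varepsilon_n+2BD\pi_n\big).$$
Square and take expectations. Jensen's inequality gives $\mathbb E\|\Xi\|_\infty^{2a/q}\le\zeta_n^{2a/q}$, which completes the proof. ∎

## Appendix C: The Two Conventions Are Necessary

This appendix is not used in the proofs above.

### C.1 Minimal Width and Depth

Take $\widehat Y=f^*$, fix the architecture, and let $n\to\infty$. Then (3) implies that networks approximate $m^*$ within a constant times $(LH)^{-2\beta/d_v}$. So every proof of (3) must contain or quote a result like Lemma 2.

This rate fails for networks that are too narrow or too shallow. Let $d_v=1$, $\beta=2$ and $m^*(v)=(v-1/2)^2/2$. A network of width one is monotone at every depth, so its error stays bounded away from zero. A network with one hidden layer has at most $H+1$ linear pieces, so its error is at least of order $H^{-2}$, rather than $H^{-4}$.

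### C.2 Dependence on the Law of the Treatment

Let $d_t=1$ and $b^*=0$, and let $S$ be uniform and independent of $T$. For $\sigma,\eta\in(0,1/2)$, let $T$ be uniform on $[1/2-\sigma,1/2+\sigma]$ with probability $1-\eta$, and uniform on $[0,1]$ otherwise. Put $\zeta_n=1/\log n$ and $HL\asymp n^{1/4}$.

The constant function $b^\circ=(-\zeta_n/(2\sigma),\,\zeta_n/\sigma)'$ lies in $\mathcal F$ for large $n$. Let $\widehat Y$ be $f_{b^\circ}$ clipped to $[-\zeta_n,\zeta_n]$. Then $\|\Xi\|_\infty=\zeta_n$, so the right side of (3) is $(1+o(1))C'\zeta_n^2$.

The functions $\widehat Y$ and $f_{b^\circ}$ agree when $|t-1/2|\le\sigma$. By minimality,
$$\mathbb E\|f_{\widehat b}-f_{b^\circ}\|_{n,\Delta}^2\le4\,\mathbb E\|\widehat Y-f_{b^\circ}\|_{n,\Delta}^2\le\eta\zeta_n^2/\sigma^2 .$$
Each $G_Q$ dominates half of its value at $\eta=0$, so Lemma 1 holds with a $\lambda$ that does not depend on $\eta$. Thus $\mathbb E\|\widehat b-b^\circ\|_\infty^2\le C_\sigma(\eta\zeta_n^2+1/n)$.

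For small $\eta$ and large $n$, the triangle inequality now gives $\mathbb E\|\widehat m-m^*\|_\infty^2\ge\zeta_n^2/(16\sigma^2)$. Hence $C'\ge1/(16\sigma^2)$. Since $\sigma$ can be arbitrarily small, no constant independent of $P_T$ works in (3).
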